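# SMOOTHING SPLINE DENSITY ESTIMATION: THE BOUNDED KERNELS THAT GIVE WHITE NOISE EQUIVALENCE FOR EVERY BASE MEASURE

Claude

*Autonomous unpublished manuscript*

A probability density relative to a known base measure is sampled. Its logarithm is assumed to lie, up to a constant, in a fixed ball of a separable reproducing kernel Hilbert space with a bounded kernel, on an arbitrary measurable domain. Let $\delta_k$ be the smallest uniform error with which the sections of the kernel can be approximated from $k$ knots. It is shown that the sample is asymptotically equivalent to Gaussian white noise, in the sense of Le Cam, under every base measure if and only if $\delta_k^2\log k\to0$. The condition holds for thin plate and tensor product splines on bounded domains of any dimension, and whenever the associated Gaussian prior has continuous paths on a compact metric domain. Continuity of the kernel is not enough, however fast its eigenvalues decay.

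*AMS 2020 subject classifications.* Primary 62B15; secondary 62G07, 46E22.

*Key words and phrases.* Asymptotic equivalence, density estimation, Le Cam distance, reproducing kernel Hilbert space, Skorokhod embedding, smoothing splines.

## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are drawn independently from the density

$$f_g=e^g\Big/\int_{\mathscr X}e^g\,d\mu, \tag{1.1}$$

where $\mu$ is a known probability measure on a domain $\mathscr X$ and $g$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathscr H$. Building on Leonard (1978) and Silverman (1982), Gu and Qiu (1993) studied penalized likelihood estimation of $g$ in terms of the Hilbert space alone. One part of Silverman's univariate theory did not carry over. In their closing section they explain that they gave up its Gaussian process approximation, since a generic domain offers no derivatives to work with.

This leaves the question of which spaces $\mathscr H$ admit a Gaussian theory. We ask it for the whole experiment rather than for one estimator: when is the sample asymptotically equivalent to an observation of $2\sqrt{f_g}$ in white noise of level $n^{-1/2}$? When it is, every procedure in either experiment has a counterpart in the other with asymptotically the same risk, for all bounded losses.

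Nussbaum (1996) proved such an equivalence for densities on $[0,1]$ that are bounded below and have Hölder smoothness $s>1/2$. Brown and Zhang (1998) showed that it fails at $s=1/2$. Brown, Carter, Low and Zhang (2004) gave explicit maps, Mariucci (2016) allowed a known base density, and Ray and Schmidt-Hieber (2018) found the rate for $1/2<s\le1$. These theorems concern an interval. Ray and Schmidt-Hieber remark that the expected condition $s>d/2$ in $d$ dimensions calls for other techniques. For regression with Gaussian errors, multivariate results are due to Reiß (2008) and Jirak, Meister and Rohde (2026).

We give a necessary and sufficient condition that applies to all bounded kernels with a separable RKHS. It concerns the functions in $\mathscr H$ that vanish at a set of knots, which also govern the semiparametric approximation in Section 6 of Gu and Qiu (1993). Put

$$\delta_k=\inf_{z_1,\dots,z_k\in\mathscr X}\ \sup\big\{|h(x)|:\ x\in\mathscr X,\ \|h\|\le1,\ h(z_1)=\dots=h(z_k)=0\big\}. \tag{1.2}$$

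We show that equivalence on a fixed ball of $\mathscr H$ holds for every $\mu$ exactly when $\delta_k^2\log k\to0$. The usual multivariate spline spaces meet this condition by a wide margin. Reaching the exact boundary requires a Gaussian approximation that loses nothing beyond the single logarithm in the condition, and this is the main work below.

Section 2 states the theorem and gives examples. Section 3 linearizes the model and passes to a Poisson process. Section 4 proves that the condition is necessary. Section 5 develops a dimension free Gaussian approximation on a finite design, from which Section 6 deduces sufficiency. Section 7 discusses the scope of the result.

## 2. The main theorem and examples.

Throughout, $\mathscr X$ is a measurable space and $\mathscr H$ is a separable RKHS of measurable real functions on $\mathscr X$. Its kernel $R$ is bounded, and is scaled so that $R(x,x)\le1$. We write $R_x=R(x,\cdot)$. For fixed $B>0$ and $\mu$, consider three experiments indexed by $\{g\in\mathscr H:\|g\|\le B\}$.

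* In $\mathscr D_n$ one observes $n$ independent points with law $f_g\mu$.
* In $\mathscr P_n$ one observes a Poisson process with intensity $nf_g\mu$.
* In $\mathscr W_n$ one observes $2\sqrt n\int u\sqrt{f_g}\,d\mu+Z(u)$ for $u\in L_2(\mu)$, where $Z$ is the isonormal Gaussian process.

Given a finitely supported prior, a finite set of actions and a gain function with values in $[0,1]$, the *value* of an experiment is the largest attainable expected gain. The Le Cam distance $\Delta$ between two experiments is the supremum, over all such problems, of the absolute difference of their values. This agrees with the definition by randomizations and total variation; see Le Cam [(1986), Chapter 2].

We use the following standard facts. The distance is subadditive over products and is unchanged by reduction to a sufficient statistic. On a common sample space it is at most the largest total variation distance between corresponding laws. A Gaussian shift experiment is determined, up to equivalence, by the distances between its means.

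For a map $\phi$ from $\mathscr X$ into a Hilbert space, let

$$\varepsilon_k(\phi)=\inf_{\dim U\le k}\ \sup_x\ \operatorname{dist}(\phi(x),U),$$

and write $\varepsilon_k$ when $\phi(x)=R_x$. Restricting $U$ to spaces of the form $\operatorname{span}\{R_{z_1},\dots,R_{z_k}\}$ gives $\delta_k$. Hence

$$\kappa_0=\limsup_{k\to\infty}\varepsilon_k\sqrt{\log k}\qquad\text{and}\qquad\kappa=\limsup_{k\to\infty}\delta_k\sqrt{\log k}$$

satisfy $0\le\kappa_0\le\kappa\le\infty$. Let $\Phi$ be the standard normal distribution function.

**THEOREM 2.1.** *Let $\mathscr H$ be a separable RKHS of measurable functions with $R(x,x)\le1$, and let $B>0$. There is a constant $C_B$, depending only on $B$, such that*

$$\Phi(B\kappa/23)-\tfrac12\ \le\ \sup_\mu\ \limsup_{n\to\infty}\ \Delta(\mathscr D_n,\mathscr W_n)\ \le\ C_B\,\kappa_0, \tag{2.1}$$

*where $\mu$ ranges over the probability measures on $\mathscr X$. In particular, the following are equivalent:*

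(i) $\Delta(\mathscr D_n,\mathscr W_n)\to0$ *for every $\mu$;*

(ii) $\delta_k^2\log k\to0$;

(iii) $\varepsilon_k^2\log k\to0$.

*The same statements hold with $\mathscr P_n$ in place of $\mathscr D_n$.*

**EXAMPLE 2.1** (Multivariate splines). The number $\delta_k$ is at most the radius of any $k$-point net of $\mathscr X$ for the distance $\|R_x-R_y\|$. Suppose that $\mathscr X$ is a bounded subset of $\mathbb R^d$ and that $\mathscr H$ embeds continuously in a Hölder space of some exponent $\alpha\in(0,1]$. Then $\delta_k=O(k^{-\alpha/d})$, and equivalence holds under every $\mu$, singular or not.

This covers the three examples of Gu and Qiu (1993): cubic splines, thin plate splines with $2m>d$, and tensor product splines with any selection of interactions. It also covers Sobolev balls on $[0,1]^d$ of smoothness $s>d/2$ or of mixed smoothness $s>1/2$.

**EXAMPLE 2.2** (Logistic Gaussian priors). In the Bayes model of Leonard (1978), $g$ is a Gaussian process. Suppose that the centered Gaussian process with covariance $R$ has continuous paths on a compact metric domain. By Sudakov's minoration [Ledoux and Talagrand (1991), Section 3.3], the covering numbers $N(t)$ for the distance $\|R_x-R_y\|$ satisfy $t^2\log N(t)\to0$ as $t\to0$. Thus (ii) holds, and equivalence follows with no smoothness assumption.

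**EXAMPLE 2.3** (An infinite dimensional domain). Let $1\ge a_1\ge a_2\ge\dots>0$, let $\mathscr X=\{x\in\ell_2:\sum x_k^2/a_k^2\le1\}$, and let $R(x,y)=\langle x,y\rangle$. Then $\varepsilon_k=a_{k+1}$. The exponential family (1.1) is equivalent to white noise for every $\mu$ if and only if $a_k^2\log k\to0$. The Gaussian process of Example 2.2 is bounded on this domain only when $\sum a_k^2<\infty$.

At the end of Section 4 we exhibit a continuous kernel on $[0,1]$ for which equivalence fails under Lebesgue measure.

## 3. Linearization and the Poisson experiment.

This section collects three reductions. From now on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $B$, except in Section 4, where they may also depend on a fixed number $b$. The first lemma is a form of the localization principle of Nussbaum (1996).

**LEMMA 3.1.** *Consider two experiments in two stages with the same first stage $Z$. Let $\Theta_z$ be sets of parameters such that, under each parameter $\theta$, the event $\{\theta\in\Theta_Z\}$ has probability at least $1-\alpha$. Suppose that, given $Z=z$, the two second stages restricted to $\Theta_z$ are at distance at most $\gamma$ whenever $\Theta_z\ne\emptyset$. Then the two experiments are at distance at most $\alpha+\gamma$.*

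**PROOF.** The value of either experiment is the average over $z$ of the value of its second stage under the posterior. Set to zero the gains of the parameters outside $\Theta_z$. This lowers each of the two values by an amount in $[0,\alpha]$, after which they differ by at most $\gamma$. □

**LEMMA 3.2.** *There are a constant $A\ge1$, depending only on $B$, and a measurable map $\phi$ from $\mathscr X$ into the unit ball of a separable Hilbert space, with the following properties. For $\|g\|\le B$, one has $A^{-1}\le f_g\le A$, and each of $f_g$ and $\sqrt{f_g}$ has the form $\langle v,\phi(\cdot)\rangle$ with $\|v\|\le A$. Moreover,*

$$\limsup_{k\to\infty}\varepsilon_k(\phi)\sqrt{\log k}\le6\kappa_0 .$$

**PROOF.** Take $\phi(x)=e^{-1/2}\bigoplus_{m\ge0}R_x^{\otimes m}/\sqrt{m!}$. Then $e^{g(x)}$ is the inner product of $\phi(x)$ with $e^{1/2}\bigoplus_m g^{\otimes m}/\sqrt{m!}$, a vector of squared norm $e^{1+\|g\|^2}$. Since $|g|\le B$, the first assertions follow.

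For the last one assume $\kappa_0<\infty$. For $1\le m\le\log k$, put $d_m=\lceil k^{1/m}\rceil$ and choose a space $U_m$ of dimension at most $d_m$ within distance $\varepsilon_{d_m}+1/k$ of every $R_x$. If $P$ projects on $U_m$, then

$$\operatorname{dist}(R_x^{\otimes m},U_m^{\otimes m})^2=\|R_x\|^{2m}-\|PR_x\|^{2m}\le m\operatorname{dist}(R_x,U_m)^2 .$$

Also $\dim U_m^{\otimes m}\le2^mk\le k^2$. Adding these spaces and the constants gives

$$\varepsilon_{k^3}(\phi)^2\le\sum_{1\le m\le\log k}\frac{2m(\varepsilon_{d_m}^2+k^{-2})}{m!}+\sum_{m>\log k}\frac1{m!}.$$

Multiply by $\log k^3$, and use $\log k^3\le3m\log d_m$ in the terms containing $\varepsilon_{d_m}$. The sequence $\varepsilon_d^2\log d$ is bounded, so by dominated convergence the upper limit is at most $6\kappa_0^2\sum m^2/m!=12e\kappa_0^2$. Monotonicity of $\varepsilon_k(\phi)$ handles the indices between cubes. □

We now index the experiments by $f=f_g$. The next proof adapts the device of Low and Zhou (2007).

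**LEMMA 3.3.** *For every $\mu$, $\Delta(\mathscr D_n,\mathscr P_n)\to0$, whatever the value of $\kappa$.*

**PROOF.** Split each experiment into two independent parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. We exchange one part at a time, using the other as the first stage in Lemma 3.1.

Let $S$ be the sum of $\phi$ over the first stage points, divided by their expected number. In either sampling scheme $S$ has mean $\int\phi f\,d\mu$ and mean squared error $O(1/n)$. The set $\{f:\|S-\int\phi f\,d\mu\|\le n^{-1/4}\}$ therefore contains the truth with probability $1-O(n^{-1/2})$. Fix a member $\hat f$. For any other member $f$, write $f-\hat f=\langle v,\phi\rangle$ with $\|v\|\le2A$, so that

$$\int(f-\hat f)^2d\mu=\Big\langle v,\int\phi\,(f-\hat f)\,d\mu\Big\rangle\lesssim n^{-1/4}.$$

Let $n'$ be the size of the second stage and put $r=n^{3/5}$. Given $n'$ independent points, keep a Poisson$(n'-r)$ number of them and add a Poisson process of intensity $r\hat f\mu$. Up to $o(1)$ in total variation, the result is a Poisson process of intensity $(n'f+r(\hat f-f))\mu$.

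Conversely, given the Poisson process, add one of intensity $r\hat f\mu$ and select $n'$ points at random. Up to $o(1)$ in total variation, these are independent with density $f+r(\hat f-f)/(n'+r)$.

In both cases the squared Hellinger distance to the desired law is $O(r^2n^{-1}n^{-1/4})=o(1)$. □

## 4. The necessity of the condition.

Here we prove the lower bound in (2.1). By Lemma 3.3 and $\sqrt2/32>1/23$, it follows from the next theorem.

**THEOREM 4.1.** *If $0<b<B\kappa/2$, there is a probability measure $\mu$ with*

$$\limsup_{n\to\infty}\Delta(\mathscr P_n,\mathscr W_n)\ge\Phi(\sqrt2\,b/16)-\tfrac12 .$$

The proof finds many low bumps in the ball, and shows that a bump is easier to locate from counts than from white noise. The bumps come from the maximal volume argument of Auerbach's lemma.

**LEMMA 4.1.** *Let $S\subset\mathscr X$ be finite and $0<b<B\kappa/2$. For arbitrarily large $M$ there are points $x_1,\dots,x_M$ and functions $g_1,\dots,g_M$, of norm at most $B$ and vanishing on $S$, such that $g_m(x_m)=b/\sqrt{\log M}$ and $g_m(x_l)=0$ for $l\ne m$.*

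**PROOF.** There are arbitrarily large $M$ for which $\delta=\delta_{|S|+M-1}$ satisfies $B\delta/2\ge b/\sqrt{\log M}$. Let $P$ project on the functions vanishing on $S$. The supremum of the volume spanned by $PR_{x_1},\dots,PR_{x_M}$ is finite, and it is positive because $\delta>0$. Choose points that attain at least half of it.

With the other points fixed, the volume is proportional to the distance from $R_{x_m}$ to the span of the $R_z$ with $z\in S\cup\{x_l:l\ne m\}$. The supremum of this distance over $x_m$ is at least $\delta$, so the distance at the chosen point is at least $\delta/2$. A suitable multiple of the component of $R_{x_m}$ orthogonal to that span serves as $g_m$. □

**PROOF OF THEOREM 4.1.** Start with one point $x_0$ and $n_0=1$. At stage $s\ge1$, apply Lemma 4.1 to the set of all points chosen earlier, with $M=M_s\ge s+2$. Define $\beta=\beta_s$ and $\lambda=\lambda_s$ by

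$$\beta=b/\sqrt{\log M},\qquad 2\sqrt\lambda\,(e^{\beta/2}-1)=\sqrt{2\log M}. \tag{4.1}$$

As $s\to\infty$, we have $\beta\to0$ and $\sqrt\lambda\,\beta^2\to\sqrt2\,b$. Choose an integer $n_s>n_{s-1}$ with $M\lambda/n_s\le2^{-s}/n_{s-1}$, and give each point of stage $s$ the mass $\lambda/n_s$. The remaining mass goes to $x_0$. This defines $\mu$.

Take $n=n_s$ and the parameters $g_1,\dots,g_M$ of stage $s$. They vanish at all earlier points, and the later points have total mass at most $2^{-s}/n$. Thus $\int e^{g_m}d\mu=1+O(\lambda/n)$, and

$$n\int\Big(\sqrt{f_{g_m}}-e^{\beta1_{\{x_m\}}/2}\Big)^2d\mu\lesssim\frac{\lambda^2}n+2^{-s}\le\frac\lambda M+2^{-s}\to0 .$$

In both experiments we may therefore replace $f_{g_m}$ by $e^{\beta1_{\{x_m\}}}$, at a cost $o(1)$ in total variation. Put the uniform prior on $m$, with gain one for identifying $m$ and zero otherwise.

The white noise reduces to $M$ independent normal variables of unit variance, of which the $m$th has mean $\sqrt{2\log M}$ and the others have mean zero. The Bayes rule selects the largest. The maximum of the centered variables is $\sqrt{2\log M}+o_p(1)$, so the value tends to $1/2$.

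The Poisson process reduces to independent counts, the $m$th with mean $\lambda e^\beta$ and the others with mean $\lambda$. Put $\beta'=\beta-\beta^2/16$. By Chernoff's inequality, a count of mean $\lambda$ reaches $\lambda e^{\beta'}$ with probability at most $e^{-J}$, where

$$J=\lambda(\beta'e^{\beta'}-e^{\beta'}+1)=\lambda\big(\tfrac12\beta^2+\tfrac{13}{48}\beta^3+O(\beta^4)\big).$$

By (4.1), $\log M=\lambda(\frac12\beta^2+\frac14\beta^3+O(\beta^4))$. Hence $J-\log M=\lambda\beta^3/48+O(1)\to\infty$, and with probability tending to one none of these counts reaches $\lambda e^{\beta'}$.

For the $m$th count,

$$(\lambda e^\beta-\lambda e^{\beta'})/\sqrt{\lambda e^\beta}\to\sqrt2\,b/16 .$$

By the central limit theorem it exceeds $\lambda e^{\beta'}$ with limiting probability $\Phi(\sqrt2\,b/16)$. Selecting the largest count gains at least this much in the limit. □

**EXAMPLE 4.1** (A continuous kernel). Atoms are not essential. Let $\mu$ be Lebesgue measure on $[0,1]$, let $b=B=1$ and $M_s=s+2$, and take $\beta_s,\lambda_s,n_s$ as above. Replace the points by disjoint intervals, those of stage $s$ having length $\lambda_s/n_s$. In each interval place a continuous bump with values in $[0,\beta_s]$ that equals $\beta_s$ except on a length at most $n_s^{-2}$. Declare the bumps to be an orthonormal basis of $\mathscr H$.

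The kernel is continuous, since the supports are disjoint and $\beta_s\to0$. The proof above, with intervals in place of points, shows that equivalence fails. The eigenvalues belonging to stage $s$ are at most $\lambda_s/n_s$, so they can be made to decay as fast as one wishes.

## 5. The Gaussian approximation on a finite design.

This section compares rare binary responses with Gaussian responses. We first describe what a preliminary sample reveals about the parameter, and then construct the approximation.

Let $\mathscr K$ be a set of $K\ge3$ points, let $L=\log K$, and let $0<p\le1/(2A)$. The functions on $\mathscr K$ carry three norms: the maximum norm, the norm $\|v\|_2^2=p\sum_xv(x)^2$, and a Hilbert norm $\|\cdot\|$ about which we assume only that $\|v\|_\infty\le\|v\|$. We call this structure a *block*.

Diagonalize the two Hilbert norms simultaneously and group the eigenvalues dyadically. This gives a decomposition $v=\sum_{j\in\mathbb Z}v_j$, orthogonal for both norms, with

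$$2^j\|v_j\|^2\le\|v_j\|_2^2\le2^{j+1}\|v_j\|^2 .$$

Note that $v_j=0$ when $2^j>K$. Write $v_{\ge j}=\sum_{l\ge j}v_l$, and similarly for the other partial sums. Then

$$\|v_{\ge j}\|_\infty\le2^{-j/2}\|v_{\ge j}\|_2,\qquad\sum_j2^{-j}\|v_{\le j}\|_2^2\le4\|v\|^2,\qquad\sum_j2^j\|v_{\ge j}\|^2\le2\|v\|_2^2 . \tag{5.1}$$

We split pointwise products as in the paraproduct of Bony (1981):

$$\Lambda(u,v)=\sum_j\big(u_{>j}+\tfrac12u_j\big)v_j=\sum_ju_j\big(v_{<j}+\tfrac12v_j\big),\qquad\Lambda(v,v)=\tfrac12v^2 . \tag{5.2}$$

Let $r_x$ represent evaluation at $x$ in the norm $\|\cdot\|$, so that $\|r_x\|\le1$. For $N\ge1$, let $\mathscr S_N$ consist of the sets

$$\Big\{\Big|\sum_{t=1}^N\pm2^{e_t}r_{x_t}\Big|>2\Big\},\qquad x_t\in\mathscr K,\quad e_t\in\{0,\dots,K-1\}.$$

There are at most $K^{3N}$ of them. Call a function $w$ *regular* if

$$\begin{aligned}\|w_{\ge j}\|_\infty^2&\le C_0L2^{-j}&&\text{whenever }2^j\ge L,\\ \|1_Sw_{\ge j}\|_2^2&\le C_0\big(2^{-j}\|1_S\|_2^2+NL\big)&&\text{whenever }S\in\mathscr S_N\text{ and }2^j\ge NL.\end{aligned}$$

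The constant $C_0$ is fixed by the next lemma. We shall localize the parameter by requiring its residual to be regular, in the spirit of the multiscale residual constraints of Nemirovski (2000).

**LEMMA 5.1.** *Let $\xi(x)$, $x\in\mathscr K$, be independent and centered with variances at most $A/p$. Suppose that they are all normal, or all bounded by $1/p$ in absolute value. For a suitable $C_0$ depending only on $A$, the function $\xi$ is regular with probability at least $1-1/K$.*

**PROOF.** Let $\mathscr U$ be a set of functions with $u=u_{\ge j}$ and $\|u\|_2\le1$, and put $Z=\sup_{u\in\mathscr U}|p\sum_x\xi(x)u(x)|$. Each sum has variance at most $A$. In the bounded case its terms are at most $2^{-j/2}$ in absolute value, by (5.1). Talagrand's inequality for independent summands [Massart (2000), Theorem 4], or Gaussian concentration, gives

$$\mathbb P\big\{Z>2\,\mathbb EZ+C(\sqrt{At}+2^{-j/2}t)\big\}\le e^{-t}$$

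with an absolute constant $C$. Take $t=8NL$. If $2^j\ge NL$, then $Z^2\lesssim\mathbb EZ^2+NL$ except with probability $K^{-8N}$.

By (5.1), $2^{j/2}|\xi_{\ge j}(x)|$ is a variable of this form with a single $u$. In particular $\mathbb E\,\xi_{\ge j}(x)^2\le A2^{-j}$. The norm $\|1_S\xi_{\ge j}\|_2$ is also of this form, with $\mathscr U=\{(1_Sv)_{\ge j}:\|v\|_2\le1\}$, and its second moment is at most $A2^{-j}\|1_S\|_2^2$.

At most $K$ values of $j$ matter. The total failure probability is thus at most $K^2K^{-8}+K\sum_{N\ge1}K^{-5N}\le1/K$. □

**LEMMA 5.2.** *Let $h$ be a difference of two regular functions, with $\|h\|\le1$. For all $j\in\mathbb Z$ and all $v$,*

$$\|h_{\ge j}\|_\infty^2\lesssim L2^{-j},\qquad\|h_{\ge j}\,v\|_2^2\lesssim2^{-j}\|v\|_2^2+L\|v\|^2 .$$

**PROOF.** The first bound holds by regularity if $2^j\ge L$, and by $\|h_{\ge j}\|_\infty\le1$ otherwise. Next, for every $j$ and every $S\in\mathscr S_N$,

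$$\|1_Sh_{\ge j}\|_2^2\lesssim2^{-j}\|1_S\|_2^2+NL. \tag{5.3}$$

This holds by regularity if $2^j\ge NL$. Otherwise let $j'$ be the least integer with $2^{j'}\ge NL$, apply regularity at $j'$, and use $\|h_{\ge j}-h_{\ge j'}\|_2^2\le2^{j'}\le2NL$.

We now approximate $v^2$ by indicators of such sets. The use of the perceptron for counting is as in Zhang (2002), and a similar decomposition by level sets appears in Bourgain (2014).

Assume $\|v\|=1$, start with $w=v$, and run phases $i=1,\dots,K$. In phase $i$, as long as some $x$ has $|w(x)|>2^{-i}$, replace $w$ by $w-\operatorname{sign}(w(x))2^{-i}r_x$. Each such step lowers $\|w\|^2$ by at least $4^{-i}$. If $N_i$ counts the steps in the first $i$ phases, it follows that $\sum_i4^{-i}N_i\le4/3$.

At the end of phase $i$ put $S_i=\{|v-w|>2^{1-i}\}$. This set is empty if $N_i=0$ and belongs to $\mathscr S_{N_i}$ otherwise. Since $\|w\|_\infty\le2^{-i}$ at that time,

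$$\{|v|>3\cdot2^{-i}\}\subset S_i\subset\{|v|>2^{-i}\}.$$

Consequently,

$$\sum_i4^{-i}1_{S_i}\le\tfrac43v^2,\qquad v^2\le36\sum_i4^{-i}1_{S_i}+9\cdot4^{-K}.$$

Together with (5.3) and $\|h\|_2^2\le K$, this gives

$$\|h_{\ge j}v\|_2^2\lesssim\sum_i4^{-i}\big(2^{-j}\|1_{S_i}\|_2^2+N_iL\big)+1\lesssim2^{-j}\|v\|_2^2+L.\qquad\square$$

**LEMMA 5.3.** *For $h$ as in Lemma 5.2 and all $u$,*

$$\|h^2\|_2^2\lesssim L\|h\|^2,\qquad p\sum_x\big|h(x)\Lambda(u,h)(x)\big|\lesssim\sqrt L\,\|h\|\,\|u\|_2 .$$

**PROOF.** Let $t_j=C(L2^{-j})^{1/2}$ be the bound for $\|h_{\ge j}\|_\infty$ from Lemma 5.2. If $h(x)\ne0$, choose $j$ with $2t_j<|h(x)|\le2t_{j-1}$. Then $|h_{<j}(x)|\ge|h(x)|/2$, so $h(x)^4\le32t_j^2h_{<j}(x)^2$. Summing over $j$ and $x$ and using (5.1) proves the first bound.

For the second, put $\tilde u_j=u_{>j}+\frac12u_j$ and $I_j=p\sum_x|hh_j\tilde u_j|(x)$. It suffices to bound $\sum_jI_j$. For $j<0$,

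$$I_j\le\|h\|_\infty\|h_j\|_2\|u\|_2\le2^{(j+1)/2}\|h\|\,\|u\|_2,$$

and these terms sum to $O(\|h\|\|u\|_2)$.

For $0\le j\le\log_2K$, write $h=h_{\ge j}+h_{<j}$. Lemma 5.2 applies to $h_{\ge j}$ and hence to $h_j=h_{\ge j}-h_{\ge j+1}$. It gives

$$\begin{aligned}I_j&\le\|h_j\|_2\|h_{\ge j}\tilde u_j\|_2+\|h_{<j}\|_2\|h_j\tilde u_j\|_2\\&\lesssim2^{-j/2}\|h_{\le j}\|_2\,\big(\|u\|_2^2+L2^j\|u_{\ge j}\|^2\big)^{1/2}.\end{aligned}$$

There are $O(L)$ such terms. The Cauchy–Schwarz inequality and (5.1) finish the proof. □

Now consider finitely many disjoint blocks, with sizes $K_i$, weights $p_i$ and norms $\|\cdot\|_{(i)}$. For a function $f$ on their union, define two experiments with independent responses. At a point $x$ of block $i$, the response is Bernoulli$(p_if(x))$ in $\mathscr B$ and $N(2\sqrt{p_if(x)},1)$ in $\mathscr G$.

**THEOREM 5.1.** *Let $\zeta$ be one of the maps $f\mapsto f$ and $f\mapsto\sqrt f$. Let $\mathscr F$ be a family of functions with values in $[A^{-1},A]$, and let $\hat f\in\mathscr F$. Suppose that for every $f\in\mathscr F$, the function $h=\zeta(f)-\zeta(\hat f)$ is a difference of two regular functions on each block, and that $\sum_i\|h\|_{(i)}^2\log K_i\le\gamma^2$. Then, on $\mathscr F$,*

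$$\Delta(\mathscr B,\mathscr G)\lesssim\gamma+\sum_i\big(p_i\sqrt{K_i}+K_i^{-1}\big).$$

The proof embeds each response in a Brownian motion and recombines the motions by a predictable isometry. This idea comes from the proof of the central limit theorem by Eldan, Mikulincer and Zhai (2020). Here one isometry has to serve all members of $\mathscr F$, whose laws need not be contiguous, and we construct it from (5.2).

**PROOF.** We may assume that $\gamma$ is below a small constant. For one block, we shall construct laws $P_f$ and $Q_f$ on a common space such that $\{P_f\}$ is equivalent to $\mathscr B$ and $\{Q_f\}$ is equivalent to a Gaussian shift with means $m_f$, where

$$\mathrm{KL}(P_f,Q_f)+\Big|m_f-2\sqrt p\,\Big(\sqrt f-\sqrt{\hat f}\Big)\Big|^2\lesssim L\|h\|^2+Kp^2+K^{-2}. \tag{5.4}$$

Here $|\cdot|$ is the Euclidean norm. Both terms on the left add over independent blocks, so Pinsker's inequality then yields the theorem.

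*The embedding.* Put $q_x=p\hat f(x)\le1/2$ and

$$\theta_x=\frac{f(x)-\hat f(x)}{\hat f(x)(1-q_x)}.$$

Let $\omega=1/\hat f$ if $\zeta(f)=f$, and $\omega=2/\sqrt{\hat f}$ otherwise. In both cases,

$$\theta=\omega h+O(h^2+p),\qquad2\sqrt p\,\Big(\sqrt f-\sqrt{\hat f}\Big)=\sqrt q\,\omega h+O(\sqrt p\,h^2). \tag{5.5}$$

Also $|\theta_x|\lesssim|h(x)|$, so that $|\theta_x|\le1/2$ because $\gamma$ is small.

Under a reference law $P$, let $W$ be a standard Brownian motion in $\mathbb R^{2K}$ whose first $K$ coordinates are indexed by $\mathscr K$. Let $\tau_x$ be the exit time of $q_x+W^x$ from $(0,1)$, and define

$$\frac{dP_f}{dP}=\prod_x\big(1+\theta_xW^x_{\tau_x}\big).$$

The exit points are sufficient, and under $P_f$ they are independent Bernoulli$(pf(x))$ variables. Thus $\{P_f\}$ is equivalent to $\mathscr B$. Under $P_f$ the coordinates of $W$ remain independent, and by Girsanov's theorem $W$ has drift $(b_t,0)$, where

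$$b_t(x)=1_{\{t<\tau_x\}}\frac{\theta_x}{1+\theta_xW_t^x}.$$

Let $s(q,t)$ be the probability that a Brownian motion started at $q$ stays in $(0,1)$ up to time $t$. Then $\int_0^\infty s(q,t)\,dt=q(1-q)\le1/4$, and the Markov property gives $s(q,t)\le2e^{-t}$. As a function of $q$, it is symmetric about $1/2$, vanishes at $0$, and is concave because $\partial_q^2s=2\partial_ts\le0$. Hence on $(0,1/2]$ it is nondecreasing in $q$, while $s(q,t)/q$ is nonincreasing.

Writing $s_x(t)=s(q_x,t)$ and $a(t)=s(p,t)/p$, we obtain

$$A^{-1}p\,a(t)\le s_x(t)\le Ap\,a(t),\qquad\int_0^\infty a(t)\,dt\le1. \tag{5.6}$$

The form of the density also gives

$$\big|P_f(\tau_x>t)-s_x(t)\big|\le|\theta_x|\,s_x(t). \tag{5.7}$$

*The isometry.* Define diagonal matrices and centered indicators by

$$D_t=\operatorname{diag}\big(1_{\{t<\tau_x\}}\omega_x\big),\qquad\bar D_t=\operatorname{diag}\big(\sqrt{s_x(t)}\,\omega_x\big),\qquad d_x(t)=1_{\{t<\tau_x\}}-s_x(t).$$

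Since $\bar D_t$ is invertible, a matrix $V_t$ is determined by

$$(\bar D_tu)\cdot(V_tv)=\sum_xd_x(t)\,\omega_x^2\,\Lambda(u,v)(x)\qquad\text{for all }u,v. \tag{5.8}$$

By (5.2), $2(\bar D_tv)\cdot(V_tv)=|D_tv|^2-|\bar D_tv|^2$. Equivalently,

$$|(\bar D_t+V_t)v|^2=|D_tv|^2+|V_tv|^2 .$$

There is therefore a linear isometry $O_t:\mathbb R^K\to\mathbb R^{2K}$ with $O_t(\bar D_t+V_t)v=(D_tv,V_tv)$ for all $v$. It satisfies

$$|O_t\bar D_tv-(D_tv,0)|\le2|V_tv|. \tag{5.9}$$

By Gram–Schmidt orthogonalization, $O_t$ can be taken to be a Borel function of $t$ and the set $\{x:\tau_x>t\}$. It does not depend on $f$.

By Lévy's theorem, $\tilde W_t=\int_0^tO_s^{\mathsf T}dW_s$ is a standard Brownian motion under $P$. Define

$$\frac{dQ_f}{dP}=\exp\Big(\int_0^{3L}(\bar D_th)\cdot d\tilde W_t-\frac12\int_0^{3L}|\bar D_th|^2dt\Big).$$

Put $\sigma_x^2=\int_0^{3L}s_x(t)\,dt$. The variables $\sigma_x^{-1}\int_0^{3L}\sqrt{s_x(t)}\,d\tilde W_t^x$ are sufficient for $\{Q_f\}$. Under $Q_f$ they are independent and normal, with unit variance and means $m_f(x)=\sigma_x\omega_xh(x)$. We have

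$$(\sqrt{q_x}-\sigma_x)^2\le q_x-\sigma_x^2\lesssim p^2+K^{-3}.$$

With (5.5) and Lemma 5.3, this bounds the second term of (5.4).

*The divergence.* Under $Q_f$, the drift of $W$ is $O_t\bar D_th$ up to time $3L$ and zero afterwards. Let $\mathbb E_f$ denote expectation under $P_f$. Girsanov's formula and (5.9) give

$$\mathrm{KL}(P_f,Q_f)\lesssim\mathbb E_f\int_0^{3L}|b_t-D_th|^2dt+\mathbb E_f\int_{3L}^\infty|b_t|^2dt+\int_0^{3L}\mathbb E_f|V_th|^2dt. \tag{5.10}$$

By (5.7), $\mathbb E_f\tau_x\lesssim p$. By (5.5) and Lemma 5.3, the first term is then $O(\|h^2\|_2^2+Kp^3)=O(L\|h\|^2+Kp^3)$. The second is $O(K^{-2})$, by the exponential bound on $s$.

For the third term, let $\Lambda_x$ be the functional $u\mapsto\Lambda(u,h)(x)$, and let $\|\cdot\|_*$ be the Hilbert norm dual to $\|\cdot\|_2$. By (5.6), $|\bar D_tu|^2\gtrsim a(t)\|u\|_2^2$. Hence (5.8) implies

$$|V_th|^2\lesssim a(t)^{-1}\Big\|\sum_xd_x(t)\,\omega_x^2\Lambda_x\Big\|_*^2 . \tag{5.11}$$

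Under $P_f$ the $d_x(t)$ are independent. By (5.6) and (5.7), their variances are $O(p\,a(t))$ and their means are $O(p\,a(t)|h(x)|)$.

By Lemma 5.3, the mean of the sum in (5.11) has norm $O(a(t)\sqrt L\,\|h\|)$. For its variance, the second expression in (5.2) and the bounds (5.1) give

$$p\sum_x\|\Lambda_x\|_*^2\le\sum_j2^{-j}\big\|h_{<j}+\tfrac12h_j\big\|_2^2\le4\|h\|^2 ,$$

so the variance is $O(a(t)\|h\|^2)$. Altogether,

$$\mathbb E_f|V_th|^2\lesssim\big(1+La(t)\big)\|h\|^2 .$$

By (5.6), the integral over $[0,3L]$ is $O(L\|h\|^2)$. This proves (5.4). □

## 6. The sufficiency of the condition.

We now prove the upper bound in (2.1). In view of Lemma 3.3, the following theorem completes the proof of Theorem 2.1.

**THEOREM 6.1.** *For every $\mu$, $\limsup_n\Delta(\mathscr P_n,\mathscr W_n)\lesssim\kappa_0$.*

One block would not suffice. Where $\mu$ is thin, the uncertainty about $f$ may be much larger than $(\log n)^{-1/2}$. Such regions contain few observations, however, so a smaller logarithm can be used there. We divide the domain into regions of doubly exponentially growing size, on which the unknown parts of $f$ lie in nearly orthogonal subspaces. A division of the same kind is used for random matrices by Latała, van Handel and Youssef (2018).

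Assume $\kappa_0<\infty$, fix $\eta>12\kappa_0$, and take $\phi$ from Lemma 3.2. Put

$$\nu=\tfrac n2\,\mu,\qquad G=\int\phi\otimes\phi\,d\nu .$$

Projecting $\phi$ on the closure of the range of $G$ changes it only on a null set and does not increase $\varepsilon_k(\phi)$. We may thus assume that $G$ is injective.

Fix a large integer $k_0$ such that for every $k\ge k_0$ some space $U_k$, of dimension at most $k$, lies within distance $\eta/(2\sqrt{\log k})$ of every $\phi(x)$. Define

$$k_{i+1}=k_i^{23},\qquad K_i=k_i^{20},\qquad\eta_i=\eta/\sqrt{\log k_i}.$$

Let $m$ be the least $i\ge1$ with $k_i\ge n$, and let $\Gamma_i$ be the spectral projection of $G$ on $[k_i^4,\infty)$.

**LEMMA 6.1.** *For all large $n$ there are a measurable partition $\mathscr X_1,\dots,\mathscr X_m$ of $\mathscr X$ and orthogonal projections $P_i,P_i'$, $0\le i\le m+1$, with the following properties.*

(a) *$P_i$ has rank at most $3k_i$, $P_i\le\Gamma_i$ and $P_iP_i'=0$. The projections $\Pi_i=P_i+P_i'$ increase with $i$.*

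(b) *$\nu(\mathscr X_i)\le3k_i^7$.*

(c) *For $x\in\mathscr X_i$, $\|P'_{i-1}\phi(x)\|\le1/k_{i-1}$ and $\|(I-\Pi_{i-1})\phi(x)\|\le\eta_{i-1}$.*

(d) *If $\mu(\mathscr X_i)>0$ and $\mu_i=\mu(\cdot\mid\mathscr X_i)$, then $\int\langle(I-\Pi_{i+1})v,\phi\rangle^2d\mu_i\le\|v\|^2/k_{i+1}$ for all $v$.*

**PROOF.** Let $P_0$ project on $\Gamma_0U_{k_0}$, and put $P_0'=0$ and $T_0=\{0\}$. Since $\mu$ is fixed and $G$ is injective, $\Gamma_0\to I$ strongly as $n\to\infty$, and hence uniformly on the unit ball of $U_{k_0}$. Thus $\|(I-\Pi_0)\phi\|\le\eta_0$ everywhere for large $n$.

For $i\ge1$, put

$$E_i=\operatorname{range}\Pi_{i-1}+U_{k_i}+T_{i-1},$$

and let $P_i$ and $P_i'$ project on $\Gamma_iE_i$ and $(I-\Gamma_i)E_i$, respectively. The range of $\Pi_i$ then contains $E_i$.

For $i<m$, let $\mathscr X_i$ consist of the points outside $\mathscr X_1\cup\dots\cup\mathscr X_{i-1}$ at which $\|P_i'\phi\|>1/k_i$. Let $\mathscr X_m$ consist of all remaining points. For $i\le m$, let $T_i$ be spanned by the leading $k_{i+1}$ eigenvectors of $\int\phi\otimes\phi\,d\mu_i$, or by all of them if there are fewer. Put $T_i=\{0\}$ if $\mathscr X_i$ is null.

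By induction, $\dim E_i\le6k_{i-1}+2k_i\le3k_i$. Properties (a) and (c) now hold by construction. For $i<m$, Markov's inequality gives

$$\nu(\mathscr X_i)\le k_i^2\operatorname{tr}(P_i'GP_i')\le k_i^2\cdot3k_i\cdot k_i^4 ,$$

and $\nu(\mathscr X_m)\le n\le k_m$. This is (b). Finally, $\int\phi\otimes\phi\,d\mu_i$ has trace at most one and $(I-\Pi_{i+1})v\perp T_i$, which gives (d). □

Discard the null regions. In each remaining $\mathscr X_i$, draw independent design points $x_{il}$, $1\le l\le K_i$, from $\mu_i$. Put $p_i=\nu(\mathscr X_i)/K_i$. By (b),

$$p_i\sqrt{K_i}\le3k_i^{-3}, \tag{6.1}$$

and $p_i\le1/(4A)$ when $k_0$ is large. Given the design, $\mathscr B$ and $\mathscr G$ are defined as in Section 5, the $i$th block being the index set $\{1,\dots,K_i\}$. Write $[\mathscr B,\mathscr G]$ for the experiment consisting of the design and two conditionally independent arrays of responses, of the types shown. Define $[\mathscr B,\mathscr B]$ and $[\mathscr G,\mathscr G]$ likewise.

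**LEMMA 6.2.** $\Delta(\mathscr P_n,[\mathscr B,\mathscr B])+\Delta(\mathscr W_n,[\mathscr G,\mathscr G])\lesssim1/k_0$.

**PROOF.** All four experiments are products over the regions. It suffices to obtain the bound $O(1/k_i)$ in region $i$. Write $p=p_i$, $K=K_i$ and $\bar f=\int f\,d\mu_i$.

Consider one design point with its two binary responses. Modify its density, relative to $\mu_i$ times counting measure, to be $pf(x)$ at the responses $(1,0)$ and $(0,1)$, to be $1-2p\bar f$ at $(0,0)$, and to be zero at $(1,1)$. The squared Hellinger error is $O(p^2)$, and hence $O(Kp^2)$ for all $K$ points.

In the modified experiment, the set of points with a nonzero response is sufficient. It is a sample from $f\mu_i/\bar f$ of size Binomial$(K,2p\bar f)$. Replacing this size by a Poisson variable with the same mean costs $O(Kp^2)$ in total variation, and gives the restriction of $\mathscr P_n$ to $\mathscr X_i$. Now use (6.1).

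For the Gaussian experiments, write $\sqrt f=\langle v_f,\phi\rangle$ and put

$$G_i=\int_{\mathscr X_i}\phi\otimes\phi\,d\nu,\qquad\hat G_i=p\sum_l\phi(x_{il})\otimes\phi(x_{il}).$$

The white noise on $\mathscr X_i$ is equivalent to a Gaussian shift with means $\sqrt8\,G_i^{1/2}v_f$. Given the design, the two Gaussian arrays are equivalent to one with means $\sqrt8\,\hat G_i^{1/2}v_f$.

The expected squared Hilbert–Schmidt norm of $\hat G_i-G_i$ is at most $Kp^2$. By (6.1), except with probability $O(1/k_i)$, the operator norms satisfy

$$\|\hat G_i^{1/2}-G_i^{1/2}\|\le\|\hat G_i-G_i\|^{1/2}\le1/k_i .$$

Adjoin an independent design to the white noise and apply Lemma 3.1. □

**PROOF OF THEOREM 6.1.** We apply Lemma 3.1 with a first stage consisting of the design and one array, of either type. Divide its responses by $p_i$ if they are binary and by $2\sqrt{p_i}$ if they are normal. This gives

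$$y_{il}=\zeta(f)(x_{il})+\xi_{il},$$

with $\zeta(f)=f$ or $\zeta(f)=\sqrt f$, respectively. Given the design, the errors satisfy the hypotheses of Lemma 5.1. Write $\zeta(f)=\langle v_f,\phi\rangle$ with $\|v_f\|\le A$.

*The block norms.* Let $e_1,\dots,e_{K_i}$ be the standard basis of $\mathbb R^{K_i}$, and put

$$\psi_{il}=\tfrac12\Big(\phi(x_{il}),\ \ k_{i-1}P'_{i-1}\phi(x_{il}),\ \ \eta_{i-1}^{-1}(I-\Pi_{i-1})\phi(x_{il}),\ \ e_l\Big).$$

For fixed $i$ these vectors are linearly independent, and by (c) they have norm at most one. For a function $h$ on the $i$th block, let $\|h\|_{(i)}$ be the least norm of a vector $c$ with $\langle c,\psi_{il}\rangle=h(l)$ for all $l$. This is a Hilbert norm, and it dominates the maximum norm.

*The localization.* Let $S=\sum_{i,l}p_iy_{il}\phi(x_{il})$. Averaging over both design and responses,

$$\mathbb ES=Gv_f,\qquad\operatorname{Var}\langle u,S\rangle\lesssim\langle Gu,u\rangle .$$

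Thus $\hat v_i=P_iG^{-1}\Gamma_iS$ is unbiased for $P_iv_f$. Its variance along a unit vector $e$ in the range of $P_i$ is $O(\langle e,G^{-1}e\rangle)=O(k_i^{-4})$. By (a), $\mathbb E\|\hat v_i-P_iv_f\|^2\lesssim k_i^{-3}$.

Let $\mathscr F$ be the random set of parameters $f$ satisfying the following three conditions:

1. $\|\hat v_i-P_iv_f\|\le1/k_i$ for $0\le i<m$;
2. $\sum_l\langle(I-\Pi_{i+1})v_f,\phi(x_{il})\rangle^2\le k_i^{-2}$ on every block $i$;
3. $y-\zeta(f)$ is regular on every block.

By (d), the sum in condition 2 has expectation at most $A^2K_i/k_{i+1}=A^2k_i^{-3}$. Markov's inequality and Lemma 5.1 show that $\mathscr F$ contains the true parameter with probability $1-O(1/k_0)$.

*The size of the localized set.* Fix $\hat f\in\mathscr F$. For $f\in\mathscr F$ put $h=\zeta(f)-\zeta(\hat f)$ and $w=v_f-v_{\hat f}$. By condition 3, $h$ is a difference of two regular functions on each block. On block $i$, use the decomposition

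$$w=P_{i-1}w+P'_{i-1}w+(\Pi_{i+1}-\Pi_{i-1})w+(I-\Pi_{i+1})w .$$

It shows that $h(x_{il})=\langle c,\psi_{il}\rangle$ for

$$c=2\Big(P_{i-1}w,\ \ \frac w{k_{i-1}},\ \ \eta_{i-1}(\Pi_{i+1}-\Pi_{i-1})w,\ \ \sum_l\big\langle(I-\Pi_{i+1})w,\phi(x_{il})\big\rangle e_l\Big).$$

By conditions 1 and 2,

$$\|h\|_{(i)}^2\lesssim k_{i-1}^{-2}+\eta_{i-1}^2\|(\Pi_{i+1}-\Pi_{i-1})w\|^2 .$$

Now $\log K_i=460\log k_{i-1}$. Since the $\Pi_i$ increase, we also have $\sum_i\|(\Pi_{i+1}-\Pi_{i-1})w\|^2\le2\|w\|^2\le8A^2$. Therefore

$$\sum_i\|h\|_{(i)}^2\log K_i\lesssim\eta^2+1/k_0 ,$$

a bound that does not depend on the number of regions.

*Conclusion.* By Theorem 5.1 and (6.1), the second stages $\mathscr B$ and $\mathscr G$ are at distance $O(\eta+k_0^{-1/2})$ on $\mathscr F$. Apply Lemma 3.1 once with a binary first array and once with a normal one. This gives

$$\Delta([\mathscr B,\mathscr B],[\mathscr B,\mathscr G])+\Delta([\mathscr B,\mathscr G],[\mathscr G,\mathscr G])\lesssim\eta+k_0^{-1/2}.$$

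By Lemma 6.2, the same bound holds for $\Delta(\mathscr P_n,\mathscr W_n)$ for all large $n$. Let $n\to\infty$, then $k_0\to\infty$, and then $\eta\downarrow12\kappa_0$. □

## 7. Discussion.

The convergence rates of Gu and Qiu (1993) are expressed through eigenvalues, which measure approximation of the kernel in mean square. Example 4.1 shows that no eigenvalue decay can ensure white noise equivalence. The obstruction is an isolated low bump at one of many possible places. Such bumps carry very little mean square, and are measured by the uniform quantity $\delta_k$. Since $\delta_k^2$ is also the least maximal variance of the Gaussian prior given its values at $k$ knots, the criterion can be checked by a kriging calculation.

Theorem 2.1 characterizes equivalence under *every* base measure. For one particular $\mu$ the condition is sufficient but need not be necessary, as finitely supported measures show. Nor is the convergence uniform in $\mu$, even when $\mathscr H$ has dimension one. If $g=\theta1_S$ and $\mu(S)=1/n$, the two experiments tend to a Poisson$(e^\theta)$ family and a $N(2e^{\theta/2},1)$ family, which are not equivalent. Unbounded kernels and balls of growing radius are not covered.

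Finally, the approximation obtained here is one of experiments. Under the condition, any estimator, including the penalized likelihood estimator with a data-driven smoothing parameter, has its risk for bounded losses matched by a white noise procedure, uniformly over the ball. The proof does not provide an explicit pathwise expansion of that estimator like the one in Silverman (1982), and its randomizations are not intended as algorithms.
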